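\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Equilibrium Existence in Simple\\[3pt]
Congestion Games with Coalitions of Nearly Equal Size}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

In a simple congestion game every player picks one resource from a common
set. When the players are grouped into coalitions, each minimizing the total
cost of its members, a pure Nash equilibrium may fail to exist. Kuniavsky and
Smorodinsky proved that one does exist if costs are increasing and no
coalition has more than two members. We give a short, self-contained proof:
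minimize a variant of Rosenthal's potential, and deal the chosen resources to
the coalitions in rotation. The same argument covers all non-decreasing costs
and coalitions of any size, provided that the sizes differ by at most one.

\section{Introduction}

The congestion games of Rosenthal \cite{Rosenthal} describe players who share
resources, such as roads or servers, whose cost depends on the number of
users. Such a game is called simple if each player takes exactly one resource
and all resources are open to all players. Rosenthal found a pure Nash
equilibrium in every congestion game by minimizing a single function, now
called a potential \cite{MS}.

Suppose, however, that the players are jobs to be placed on servers, and that
one customer owns several jobs. That customer cares about the delay that each
of her jobs inflicts on her other jobs. Coalitional Congestion Games (CCG),
due to Fotakis et al.\ \cite{Fotakis} and Hayrapetyan et al.\ \cite{Hayra},
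capture this by treating each coalition as one player who pays the costs of
all its members. A CCG need not have a potential, or even a pure equilibrium.

The central result of Kuniavsky and Smorodinsky \cite[Theorem 1]{KS} is that a
pure equilibrium survives when the game is simple, costs are increasing and
the coalitions are singletons and pairs. Their proof, the only earlier one
known to us, starts from an equilibrium of the game without coalitions. An
auxiliary restricted game and two exchange arguments settle the case in which
all pairs can be split between resources. In the remaining case they run an
improvement process, classifying the possible deviations along the way.

This paper makes two contributions, by one argument:

\begin{enumerate}
\item A short proof of the theorem of Kuniavsky and Smorodinsky. The
equilibrium is written down directly, and one identity, equation
(\ref{step}), rules out all deviations of all coalitions. No auxiliary game,
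improvement process or classification of deviations is needed.
\item An extension of that theorem. A simple congestion game with
non-decreasing costs induces a CCG with a pure Nash equilibrium whenever the
coalition sizes differ by at most one, however large they are (Theorem
\ref{main}).
\end{enumerate}

The other existence results that we know of restrict the shape of the costs.
Fotakis et al.\ \cite{Fotakis} assume linear costs. Hayrapetyan et al.\
\cite{Hayra} and Tran-Thanh et al.\ \cite{Tran} treat simple games with convex
increasing costs, and Harks et al.\ \cite{HKP} treat polymatroid strategy
spaces under a condition called strong semi-convexity. We have not found the
extension in item 2 in the literature.

The ingredients of the proof have precedents. The function we minimize is
Rosenthal's potential plus a correction. It is an integer analogue of the
potential used by Cominetti et al.\ \cite{CCS} for $m$ identical players with
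infinitely divisible demands, whose derivative on a resource with cost $P$ is
$P(x)+\frac{x}{m}P'(x)$. Rearranging players at fixed congestion so as to
spread out each coalition is a step in \cite{KS}. A similar idea is used by
Feldman and Tennenholtz \cite{FT} for partition equilibrium, a weaker notion in
which a deviation may not hurt any member of the coalition. Dealing in rotation
is a standard device, akin to McNaughton's wrap-around rule \cite{McN}.

Section 2 sets up the model, Section 3 states the results, and Section 4
explains how the minimized function differs from a potential. The two proofs
are given in full in the appendix and rely on no outside result.

\section{Model}

A \emph{Simple Congestion Game} $G$ consists of a set $N=\{1,\ldots,n\}$ of
\emph{sub-agents}, a finite nonempty set $R$ of resources, and a cost function
$P_r:\{1,\ldots,n\}\to\mathbb{R}$ for each $r\in R$. A strategy profile
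$s\in R^N$ assigns a resource to each sub-agent. The \emph{congestion} $c(s)_r$
is the number of sub-agents on $r$, and each of them pays $P_r(c(s)_r)$.

Throughout, every $P_r$ is non-decreasing. This includes the non-negative
increasing costs of \cite{KS}. For convenience we put $P_r(0)=P_r(1)$, and we
write
\[
\Delta_r(j)=P_r(j+1)-P_r(j)\ \ge 0 \qquad (0\le j<n).
\]

Let $C=\{C_1,\ldots,C_m\}$ be a partition of $N$ into $m$ nonempty coalitions,
and let $c_k(s)_r$ count the members of $C_k$ on $r$. In the \emph{Coalitional
Congestion Game} $G^C$, agent $k$ chooses the resources of all members of $C_k$
and pays
\[
\pi_k(s)=\sum_{r\in R}c_k(s)_r\,P_r(c(s)_r).
\]
A profile $s$ is a \emph{pure Nash equilibrium} of $G^C$ if
$\pi_k(t)\ge\pi_k(s)$ for every $k$ and every profile $t$ that agrees with $s$
outside $C_k$.

\section{CCG and Pure Nash Equilibria}

Suppose that a coalition adds a member to a resource $r$ with $j$ users, $b$ of
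whom are its own. Its payment on $r$ rises by $P_r(j+1)+b\,\Delta_r(j)$. If the
users were divided evenly among the $m$ coalitions, $b$ would be about $j/m$.
This suggests defining
\begin{equation}\label{phi}
F_r(x)=\sum_{j=0}^{x-1}\Bigl(P_r(j+1)+\Bigl\lfloor\frac jm\Bigr\rfloor
\Delta_r(j)\Bigr),
\qquad
\Phi(s)=\sum_{r\in R}F_r(c(s)_r).
\end{equation}
Call a profile $s$ \emph{balanced} if the users of every resource are indeed
divided evenly:
\[
\lfloor c(s)_r/m\rfloor\ \le\ c_k(s)_r\ \le\ \lceil c(s)_r/m\rceil
\qquad\text{for all $k$ and $r$.}
\]

\begin{proposition}\label{prop}
Let $G$ be a Simple Congestion Game with non-decreasing costs and let $C$ be a
partition of $N$. If $s$ is balanced and minimizes $\Phi$ over all profiles,
then $s$ is a pure Nash equilibrium of $G^C$.
\end{proposition}

The function $\Phi$ depends only on the congestions, so the sub-agents of a
minimizer can be permuted freely. When the coalitions have nearly equal sizes,
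dealing in rotation makes the minimizer balanced. This gives the main result:

\begin{theorem}\label{main}
Let $G$ be a Simple Congestion Game with non-decreasing costs, and let $C$ be a
partition of $N$ in which the sizes of any two coalitions differ by at most
one. Then $G^C$ has a pure Nash equilibrium. In particular, this holds whenever
every coalition has at most two members.
\end{theorem}

The last sentence contains Theorem 1 of \cite{KS}. In that case $n\le 2m$, and
(\ref{phi}) becomes Rosenthal's sum with one extra term:
\[
F_r(x)=P_r(1)+\cdots+P_r(x)+\max\{0,\;P_r(x)-P_r(m)\}.
\]
Is the extra term needed? Three sub-agents are enough to show that it is:

\begin{example}\label{small}
Let $C=\{\{1,3\},\{2\}\}$. Let resource $A$ have costs $1,2,4$ and resource $B$
have costs $5,6,7$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Congestion of $(A,B)$ & $(3,0)$ & $(2,1)$ & $(1,2)$ & $(0,3)$\\
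\hline
Rosenthal's potential & $7$ & $8$ & $12$ & $18$\\
\hline
$\Phi$ & $9$ & $8$ & $12$ & $19$\\
\hline
\end{tabular}
\end{center}
Rosenthal's potential selects $(A,A,A)$. There the pair pays $8$, and it would
pay $7$ after moving a member to $B$. The resulting profile $(A,A,B)$ is a
balanced minimizer of $\Phi$, and so is an equilibrium of $G^C$.
\end{example}

Could the sizes in Theorem \ref{main} be allowed to differ by two? An example
of Kuniavsky and Smorodinsky \cite[Example 1]{KS} rules this out:

\begin{example}
Take two resources, each with costs $0,12,16,18$, and two coalitions, a triple
and a singleton. By placing $0$, $1$, $2$ or $3$ members on the singleton's
resource, the triple pays $48$, $36$, $32$ or $54$, respectively. So its best
reply is to place two members there. The singleton then pays $16$, and would
pay $12$ on the other resource. Hence no pure equilibrium exists.
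\end{example}

\section{CCG and Potential}

Kuniavsky and Smorodinsky \cite[Section 4]{KS} show that non-linear costs
obstruct an exact potential, already for one pair, one singleton and two
resources. This does not conflict with the use of $\Phi$. An exact potential
must match the change in the deviator's payment at every profile. The proof of
Proposition \ref{prop} only bounds that change from below by the change in
$\Phi$, and only for deviations that start at a balanced profile.

At other profiles the bound can fail. In Example \ref{small}, the profile
$(A,B,A)$ minimizes $\Phi$ but is not balanced. By moving to $A$ the singleton
lowers its payment from $5$ to $4$, while $\Phi$ rises from $8$ to $9$.

\appendix
\section{Appendix -- Proofs}

\noindent{\bf Proof of Proposition \ref{prop}:}
Fix an agent $k$. Let $a_r=c_k(s)_r$ and $y_r=c(s)_r-a_r$ be the numbers of
members and non-members of $C_k$ on $r$. For every profile $t$ that agrees with
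$s$ outside $C_k$,
\[
\pi_k(t)-\Phi(t)=\sum_{r\in R}h_r\bigl(c_k(t)_r\bigr),
\qquad\text{where}\quad
h_r(b)=b\,P_r(y_r+b)-F_r(y_r+b).
\]
We claim that $a_r$ minimizes $h_r$ on $\{0,\ldots,|C_k|\}$. By (\ref{phi}),
for $0\le b<|C_k|$,
\begin{equation}\label{step}
h_r(b+1)-h_r(b)=w_r(b)\,\Delta_r(y_r+b),
\qquad\text{where}\quad
w_r(b)=b-\Bigl\lfloor\frac{y_r+b}{m}\Bigr\rfloor .
\end{equation}
The function $w_r$ is non-decreasing on the integers, because the floor grows
by at most one when $b$ grows by one. Since $s$ is balanced, and
$\lfloor (x-1)/m\rfloor+1=\lceil x/m\rceil$ for every integer $x$,
\[
w_r(a_r-1)=a_r-\lceil c(s)_r/m\rceil\ \le\ 0\ \le\
a_r-\lfloor c(s)_r/m\rfloor=w_r(a_r).
\]
As $\Delta_r\ge0$, the difference in (\ref{step}) is therefore at most $0$ for
$b<a_r$ and at least $0$ for $b\ge a_r$. This proves the claim.

Summing over $r$ gives $\pi_k(t)-\Phi(t)\ge\pi_k(s)-\Phi(s)$. Since $s$
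minimizes $\Phi$, we conclude that
$\pi_k(t)-\pi_k(s)\ge\Phi(t)-\Phi(s)\ge0$.
\qed

\noindent{\bf Proof of Theorem \ref{main}:}
List the coalitions with the larger ones first. As their sizes differ by at
most one, we may number the sub-agents so that
$C_k=\{i\in N: i\equiv k \pmod m\}$.

Among the finitely many profiles, take one that minimizes $\Phi$. Permute its
entries so that the users of each resource are numbered consecutively. The
congestions do not change, so the new profile $s$ still minimizes $\Phi$. Any
$x$ consecutive integers include $\lfloor x/m\rfloor$ or $\lceil x/m\rceil$
members of each residue class modulo $m$, so $s$ is balanced. By Proposition
\ref{prop} it is a pure Nash equilibrium of $G^C$.
\qed

\end{document}
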